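# A Direct Proof that Minimizing the Sum Cost Minimizes the Maximum Differential Cost under Job Placement Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $n$ identical jobs are assigned to $m$ machines, each job is restricted to a given subset of the machines, and each machine has its own convex cost function of its load. Champati and Liang proved that every assignment of minimum sum cost also minimizes the maximum differential cost. We give a short, self-contained proof of this theorem in full generality. The proof fixes load quotas that account for all jobs but one. Among the assignments meeting these quotas, it picks one that agrees as much as possible with a competing assignment. The theorem then follows by considering the move of a single job. No network flows, alternating paths, optimality criteria, or matroid results are used.**

## I. Introduction

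We consider the assignment of identical jobs to heterogeneous machines when each job may use only some of the machines. This model describes, for instance, block retrieval in video servers [1] and data aggregation in sensor networks [2]. Each machine pays a convex cost in the number of jobs it receives. One natural objective is the sum of these costs. Another is the maximum differential cost, which is the largest amount that the last job on a machine adds to that machine's cost. The sum completion time and the makespan form such a pair of objectives.

For identical machines, the authors of [3] showed that an assignment of minimum sum completion time has minimum makespan. This was extended in [2] to quadratic costs with machine-specific coefficients. Champati and Liang [4, Theorem 3] obtained the general statement: *for arbitrary machine-specific convex costs, every minimizer of the sum cost is a minimizer of the maximum differential cost.* Their proof passes through a min-cost flow problem, a characterization of optimality by cost-reducing paths, and three further lemmas.

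Shorter proofs can be assembled from classical tools, either by quoting matroid theory or by tracing an alternating path between two assignments. In each case the combinatorial work is to find a chain of reassignments that transfers one unit of load between two machines. Our observation is that this chain never has to be constructed. The contributions are as follows:

- We isolate a lemma on load quotas that does not involve costs. Its proof consists of one extremal choice and the move of one job.
- We deduce the theorem of [4] from the lemma by one chain of inequalities. The proof covers every sum-cost minimizer, and it does not require the costs to be monotone, non-negative, or strictly convex.

The theorem itself is not new, and we do not revisit the algorithmic results of [4].

Section II states the two problems. Section III contains the complete proof. Section IV compares it with earlier arguments, and Section V concludes.

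## II. Problem Formulation and Applications

This section fixes the notation, which largely follows [4], and recalls the standard example.

### A. The Two Objectives

Let $U$ be a set of $n\ge 1$ jobs and let $V=\{1,\dots,m\}$ be the set of machines. The set $E\subseteq U\times V$ lists the permitted placements, and each job has at least one. A *semi-matching* is a set $M\subseteq E$ containing exactly one pair $(u,i)$ for each job $u$. The *load* $\deg_M(i)$ is the number of jobs that $M$ places on machine $i$. Thus the loads sum to $n$, and $|M\cap N|$ counts the jobs that two semi-matchings $M$ and $N$ place identically.

Machine $i$ has a convex cost function $g_i:\{0,1,2,\dots\}\to\mathbb R$, with differential costs

$$\beta_i(k)=g_i(k)-g_i(k-1),\qquad k\ge 1.$$

For an idle machine, we allow $\beta_i(0)$ to be any fixed value in $[-\infty,\beta_i(1)]$. This covers both natural readings of the definition in [4]. One may ignore idle machines, by taking $\beta_i(0)=-\infty$, or use $g_i(0)-g_i(-1)$ for a convex extension of $g_i$. Convexity then gives

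$$\beta_i(0)\le\beta_i(1)\le\beta_i(2)\le\cdots. \tag{1}$$

The *sum cost* and the *maximum differential cost* of $M$ are

$$\mathrm{cost}_{\mathbf g}(M)=\sum_{i\in V} g_i(\deg_M(i)),\qquad \Gamma_{\mathbf g}(M)=\max_{i\in V}\beta_i(\deg_M(i)).$$

We write $\mathcal P^{\mathrm{sum}}_{\mathbf g}$ and $\mathcal P^{\max}_{\mathbf g}$ for the problems of minimizing these two quantities over all semi-matchings.

### B. Example Cost Functions

If machine $i$ needs time $s_i>0$ per job, take $g_i(k)=s_ik(k+1)/2$ and $\beta_i(k)=s_ik$ for $k\ge0$. Then $\mathrm{cost}_{\mathbf g}$ is the sum completion time and $\Gamma_{\mathbf g}$ is the makespan. Adding a machine-specific affine term to each $g_i$ gives the costs used in [2].

## III. Load Quotas and Optimality for $\mathcal P^{\max}_{\mathbf g}$

We first prove the lemma on quotas and then apply it to a sum-cost minimizer.

### A. Quotas with One Spare Job

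**Definition 1.** *A quota vector $\mathbf q=(q_1,\dots,q_m)$ consists of non-negative integers with sum $n-1$. A semi-matching $L$ meets $\mathbf q$ if $\deg_L(i)\ge q_i$ for every machine $i$.*

Since there are $n$ jobs, such an $L$ has load $q_r+1$ on exactly one machine $r$, and every other load equals its quota. We call $r$ the *surplus machine* of $L$.

**Lemma 1.** *Let $\mathbf q$ be a quota vector that is met by some semi-matching, and let $N$ be any semi-matching. Then $\mathbf q$ is met by a semi-matching $L$ whose surplus machine $r$ satisfies $q_r+1\le\deg_N(r)$.*

*Proof.* Among the semi-matchings that meet $\mathbf q$, choose $L$ to maximize $|L\cap N|$, and let $r$ be its surplus machine. If some job were on $r$ under $L$ but not under $N$, then moving it to its machine under $N$ would keep all quotas met and increase $|L\cap N|$. Hence all $q_r+1$ jobs on $r$ under $L$ are also on $r$ under $N$. □

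### B. Optimality for $\mathcal P^{\max}_{\mathbf g}$

**Theorem 1** (Champati and Liang [4, Theorem 3])**.** *For any placement constraints and any convex cost functions $g_1,\dots,g_m$, every semi-matching that solves $\mathcal P^{\mathrm{sum}}_{\mathbf g}$ also solves $\mathcal P^{\max}_{\mathbf g}$.*

*Proof.* Let $M$ minimize the sum cost, let $N$ be any semi-matching, and fix a machine $i$. We must show that $\beta_i(\deg_M(i))\le\Gamma_{\mathbf g}(N)$. If $i$ is idle under $M$, this holds because $\beta_i(0)\le\beta_i(\deg_N(i))$.

Otherwise, let $\mathbf q$ be the load vector of $M$ with its $i$th entry lowered by one. Then $M$ meets $\mathbf q$ with surplus machine $i$. Take $L$ and $r$ from Lemma 1. Writing $C=\sum_{h\in V}g_h(q_h)$, we have

$$\mathrm{cost}_{\mathbf g}(M)=C+\beta_i(\deg_M(i)),\qquad \mathrm{cost}_{\mathbf g}(L)=C+\beta_r(q_r+1).$$

Therefore

$$\beta_i(\deg_M(i))\;\le\;\beta_r(q_r+1)\;\le\;\beta_r(\deg_N(r))\;\le\;\Gamma_{\mathbf g}(N). \tag{2}$$

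The first inequality follows from the optimality of $M$, the second from Lemma 1 and (1), and the third from the definition of $\Gamma_{\mathbf g}$. □

*Remark 1:* The proof allows $r=i$, and ties between costs need no separate treatment. The semi-matching $L$ may differ from $M$ on many jobs, but we never need to know which ones.

*Remark 2:* In [4], the theorem is derived from two facts: all sum-cost minimizers have the same value of $\Gamma_{\mathbf g}$, and at least one of them minimizes $\Gamma_{\mathbf g}$ (Lemmas 4 and 5 there). Here both are consequences of Theorem 1.

## IV. Related Work

We group the earlier arguments by their main tool and indicate which steps Section III removes.

### A. Network Flows

The proof in [4] builds on the method of [3]. It encodes $\mathcal P^{\mathrm{sum}}_{\mathbf g}$ as a min-cost flow problem and relates negative residual cycles to cost-reducing paths. This shows that a semi-matching without such paths is optimal. It then proves that cancelling a path never increases $\Gamma_{\mathbf g}$ and establishes the two facts in Remark 2. Several of these proofs are deferred to a technical report. Our proof uses none of these steps. In particular, it needs no sufficient condition for optimality, since it only compares the cost of $M$ with that of $L$.

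### B. Matroids and Discrete Convexity

The theorem also follows from classical matroid theory. Split machine $i$ into slots of weights $\beta_i(1),\beta_i(2),\dots,\beta_i(n)$. The sets of slots that can be matched to jobs form a matroid [5], and a sum-cost minimizer gives a base of minimum weight. By a theorem of Gale [6], such a base also minimizes the largest weight. Related theory for separable convex costs on polymatroids and M-convex sets is developed by Groenevelt [7] and by Frank and Murota [8], [9].

These theories give more than Theorem 1, but they apply only once the relevant exchange property has been established. Lemma 1 is a form of that known property. Indeed, if $\deg_M(i)>\deg_N(i)$, it yields a machine $r$ with $\deg_M(r)<\deg_N(r)$ to which one unit of load can be transferred from $i$. Our contribution is the three-sentence proof of the lemma and its direct use in (2).

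### C. Alternating Paths

The closest argument, and the shortest alternative known to us, applies the alternating-path technique of [3] directly to $M$ and $N$. Draw one arc for each job on which they differ, from its machine under $M$ to its machine under $N$. A recent use of this graph, for identical machines, is [10, Lemma 1]. Starting at a machine that is more heavily loaded under $M$, follow unused arcs for as long as possible. A degree count shows that the walk ends at a machine that is more heavily loaded under $N$. Reassign all jobs along the walk, check that the intermediate loads are unchanged, and finish as in (2).

The final cost comparison is common to that argument and ours. The quotas remove the auxiliary graph, the walk, the degree count at its endpoint, and the simultaneous reassignment. In their place, one checks only that a machine above its quota can give up a job.

Choosing a solution as close as possible to another is a standard device. It is familiar from exchange proofs for spanning trees, and it is used in [3] as a preliminary to constructing a cost-reducing path. Here the choice ranges over all semi-matchings that meet the quotas, whether optimal or not. This family is closed under moving a job off the surplus machine, which is why one move suffices. We are not aware of an earlier proof of Theorem 1 in this form.

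## V. Conclusion

We have given a direct proof that, for identical jobs with placement constraints and machine-specific convex costs, every sum-cost minimizer also minimizes the maximum differential cost. Lowering one load by one produces quotas with a single spare job, and under these quotas the sum cost is a constant plus one differential cost. Maximizing agreement with a competing assignment bounds that differential cost by one of the competitor's own.

## References

[1] C. P. Low, "An efficient retrieval selection algorithm for video servers with random duplicated assignment storage technique," *Information Processing Letters*, vol. 83, no. 6, pp. 315–321, 2002.

[2] M. Shan, G. Chen, D. Luo, X. Zhu, and X. Wu, "Building maximum lifetime shortest path data aggregation trees in wireless sensor networks," *ACM Trans. Sensor Networks*, vol. 11, no. 1, pp. 11:1–11:24, 2014.

[3] N. J. A. Harvey, R. E. Ladner, L. Lovász, and T. Tamir, "Semi-matchings for bipartite graphs and load balancing," *J. Algorithms*, vol. 59, no. 1, pp. 53–78, 2006.

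[4] J. P. Champati and B. Liang, "Efficient minimization of sum and differential costs on machines with job placement constraints," in *Proc. IEEE INFOCOM*, 2017.

[5] J. Edmonds and D. R. Fulkerson, "Transversals and matroid partition," *J. Res. Nat. Bur. Standards Sect. B*, vol. 69B, pp. 147–153, 1965.

[6] D. Gale, "Optimal assignments in an ordered set: An application of matroid theory," *J. Combinatorial Theory*, vol. 4, pp. 176–180, 1968.

[7] H. Groenevelt, "Two algorithms for maximizing a separable concave function over a polymatroid feasible region," *European Journal of Operational Research*, vol. 54, pp. 227–236, 1991.

[8] A. Frank and K. Murota, "Decreasing minimization on M-convex sets: Background and structures," arXiv:2007.09616, 2020.

[9] A. Frank and K. Murota, "Discrete decreasing minimization, Part II: Views from discrete convex analysis," arXiv:1808.08477, 2018.

[10] M. Gałązka and H. Wdowicka, "Exact locality gaps for matchable semi-matchings," arXiv:2610.01648, 2026.
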